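\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{result}{Main Result}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\newcommand{\LL}{\mc L}
\newcommand{\TT}{\mc T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathsf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}

\title[An Area Law without Detailed Balance]{An Area Law and Tensor Ranks for Stationary States of Gapped, Locally Ergodic Chains without Detailed Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

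\begin{abstract}
We consider a chain of $d$ classical or quantum sites of fixed finite dimension, on which nearest-neighbor channels act at Poisson times. The generator need not be self-adjoint in any inner product. We assume, uniformly in $d$, that each bond in isolation satisfies a Doeblin condition, and that the chain is gapped in the sense that variances in the stationary state decay exponentially in time. We prove that the stationary state obeys an area law: the mutual information between a left and a right part is bounded independently of $d$ and decays exponentially with their distance. At any given cut, the state can be approximated to accuracy $\eps$ in trace norm with rank $\eps^{-C}$, independently of $d$. It also has a tensor train approximation with ranks quasi-polynomial in $d/\eps$.
\end{abstract}

\maketitle

\section{Introduction}
A probability distribution of $d$ variables with $n$ values each has $n^d$ entries, and a density matrix of $d$ spins has $n^{2d}$. Tensor product methods try to escape this \emph{curse of dimensionality} by replacing the array with a network of small factors. Their success depends on how the required ranks grow with $d$ and with the accuracy. One would like to read this growth off the equation that defines the array.

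For the ground state of a self-adjoint spin chain, a spectral gap is enough \cite{Hastings,AKLV}. Ali \cite{Ali} extended Hastings' factorization of the ground state projection to unbounded Hamiltonians and examined which assumptions are really needed. One that he left undecided is self-adjointness. In \cite[Remark 3.2]{Ali} he suggests an extension to sectorial operators, and leaves open how approximability depends on the resolvent and the complex spectrum.

A principal source of non-self-adjoint problems in high dimension is the equation
\[
    \LL\sigma=0
\]
for the stationary state of a master equation or a Lindblad equation. Without detailed balance there is usually no formula for $\sigma$. Matrix product forms are known for special solvable models \cite{DEHP}, and they are widely used as a numerical ansatz for others.

The ground state arguments do not transfer to this problem. The gap of $\LL$ is measured in a norm weighted by the unknown state $\sigma$, and this norm has no tensor product structure. Moreover, the gap gives fast relaxation only for states that are already comparable to $\sigma$. From a product state it generally guarantees relaxation only after a time of order $d$ or more, which is long enough to build up exponentially large ranks.

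The main \textbf{contribution} of this work is an area law, with rank bounds, for such stationary states. It applies to chains with finite-dimensional sites whose generator is a sum of two-site jump terms. Besides the gap we need only that each jump term is ergodic on its own two sites.

\subsection{Tensor Networks and Hierarchical Ranks}
For an operator $\rho$ on $(\mathbb C^n)^{\otimes d}$, the \emph{hierarchical rank} $r_j(\rho)$ is the least $r$ such that
\[
    \rho=\sum_{i=1}^r U_i\otimes V_i,
\]
with $U_i$ acting on the sites $1,\ldots,j$ and $V_i$ on the others. The ranks $r_1,\ldots,r_{d-1}$ are the bond dimensions of a minimal tensor train (TT), or matrix product operator, representing $\rho$. Its storage cost is at most $dn^2\max_jr_j^2$. Ranks of linear maps on operators are defined in the same way, and $r_j(\TT\rho)\le r_j(\TT)\,r_j(\rho)$.

We measure errors in the trace norm $\norm{\cdot}_1$, which for distributions is the $\ell^1$ norm. This norm controls all bounded observables. In contrast to the Euclidean case, approximations at individual cuts do not automatically combine into a TT approximation. We therefore treat the two questions separately.

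\subsection{Contribution}
\subsubsection*{Previous Work}
Kressner and Uschmajew \cite{KU} derived rank bounds for operator equations and eigenvalue problems from the convergence of iterative methods. Gel\ss, Matera, Schneider and Uschmajew \cite{GMSU} recently obtained $d$-independent bounds for nearest-neighbor systems, including non-Hermitian ones. They treat definite linear equations and dissipative evolutions with low-rank data. They set eigenvalue problems aside, because these need a low-rank starting vector with a substantial overlap.

The closest results concern open quantum systems. Kastoryano and Eisert \cite{KE} assumed a uniform logarithmic Sobolev inequality and proved an area law up to a factor $\log\log\|\sigma^{-1}\|$, which grows with $d$. Brand\~ao, Cubitt, Lucia, Michalakis and P\'erez-Garc\'ia \cite{BCLMP} proved an area law with a logarithmic correction. They assumed rapid mixing from every initial state, together with a pure fixed point or frustration-freeness. Rosa-Ruiz, Scandi, Capel and Alhambra \cite{RSCA} obtained decay of mutual information without detailed balance, under local rapid mixing and primitivity. These three works also cover higher-dimensional lattices, and our theorem does not contain them.

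Starting from a gap, Firanko, Goldstein and Arad \cite{FGA} proved a one-dimensional area law and obtained an efficient tensor network. They assumed detailed balance and further conditions on the local terms, which allowed them to map the generator to a local Hamiltonian.

\subsubsection*{This Work}
For the chains described above we show the following.
\begin{enumerate}[label=(\roman*)]
    \item The gap gives an area law with a constant bound. We assume neither detailed balance, frustration-freeness, translation invariance, rapid mixing, nor a gap for subchains. We know of no earlier area law that is derived from a gap at this level of generality.
    \item The stationary state can be obtained from the product of its two half-chain marginals by a local reset and an evolution of duration $O(\log(1/\eps))$. This supplies the missing low-rank starting state.
    \item The main new tool is a propagation bound for conditional mutual information (Lemma \ref{lem:step}). It rests on the observation that a slow spatial variation of the clock rates hardly changes $\sigma$.
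\end{enumerate}

\subsection*{Outline}
Section \ref{sec:result} states the result and discusses its consequences and limits. Section \ref{sec:proof} gives the precise assumptions, a sequence of lemmas, and the proof of Theorem \ref{thm:main}. The lemmas are proved in Appendix \ref{app}.

\section{Main Result and Discussion}\label{sec:result}
The chain is $\Lambda=\{1,\ldots,d\}$ with $d\ge2$, and each site carries $\mathbb C^n$ with $n\ge2$. Bond $k$ is the pair $\{k,k+1\}$. A \emph{state} is a density matrix, and a \emph{channel} is a completely positive trace-preserving map. We write $\rho_U$ for the marginal on $U\subset\Lambda$ and $\rho(O)=\tr(\rho O)$. With $S(U)=-\tr\rho_U\log\rho_U$, the mutual information and its conditional version are
\[
    I(U:V)=S(U)+S(V)-S(UV),\qquad I(U:V|W)=I(U:VW)-I(U:W).
\]
A subscript indicates the state. Without a subscript, the state is $\sigma$.

In the \emph{classical case}, all operators are diagonal. States are then probability vectors, observables are functions, and channels are stochastic matrices. Every statement and proof below may be read in this way.

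\subsection{Main Result}
We consider generators
\begin{equation}\label{eq:gen}
    \LL=\sum_{k=1}^{d-1}\LL_k,\qquad \LL_k=\Phi_k-\id,
\end{equation}
where $\Phi_k$ is a channel on bond $k$. Our first assumption is \emph{local ergodicity}: when bond $k$ runs alone for one unit of time, it forgets its input with probability at least $\eta>0$. Our second assumption is a \emph{gap}: there is a stationary state $\sigma$ such that
\begin{equation}\label{eq:gap}
    \big\|\big(e^{t\LL^*}O-\sigma(O)\big)\sigma^{1/2}\big\|_2\le Me^{-\gamma t}\norm{O}
\end{equation}
for all operators $O$ and all $t\ge0$. Here $\norm{\cdot}_2$ is the Hilbert--Schmidt norm and $\norm{\cdot}$ is the operator norm. For Hermitian $O$, the left side is the standard deviation of the evolved observable in the state $\sigma$.

\begin{result}[Theorem \ref{thm:main}]
Let the generator \eqref{eq:gen} be locally ergodic and gapped. There are $C,c>0$, depending only on $n,\eta,M,\gamma$, such that
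\begin{equation}\label{eq:main}
    I\big([1,j]:[j+m+1,d]\big)\le Ce^{-cm}\qquad\text{for all $j$ and all $m\ge0$.}
\end{equation}
For $0<\eps\le1/2$ and each cut $j$, some state within trace distance $\eps$ of $\sigma$ has $r_j\le\eps^{-C}$. Some state within trace distance $\eps$ of $\sigma$ has all its ranks bounded by $\exp[C\log d\,\log(d/\eps)]$.
\end{result}

\subsection{Implications}
\subsubsection{Hierarchical Ranks}
The rank needed at a given cut saturates as $d\to\infty$. This is the property studied in \cite{Ali} for ground state projections in operator norm. The last assertion shows that a complete representation of $\sigma$ has quasi-polynomial size.

\subsubsection{Resolvents}
Suppose that $\sigma$ has full rank, and let $\mc H_0$ be the space of operators with $\sigma(O)=0$, with norm $\norm{O}_\sigma=\|O\sigma^{1/2}\|_2$. By the Schwarz inequality for channels, $H=-\LL^*$ is accretive on $\mc H_0$. For such operators, Wei's version of the Gearhart--Pr\"uss theorem \cite{Wei} states that
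\begin{equation}\label{eq:res}
    \sup_{\lambda\in\mathbb R}\norm{(H-\mathrm i\lambda)^{-1}}_{\mc H_0\to\mc H_0}\le\frac1\gamma
    \quad\Longrightarrow\quad
    \norm{e^{-tH}}_{\mc H_0\to\mc H_0}\le e^{\pi/2-\gamma t}.
\end{equation}
The conclusion implies \eqref{eq:gap}. For locally ergodic generators \eqref{eq:gen}, this gives a sufficient condition of the kind asked about in \cite{Ali}: a resolvent bound on the imaginary axis is enough, and no sector is needed. Under detailed balance with respect to this inner product, the hypothesis of \eqref{eq:res} is the ordinary spectral gap.

\subsubsection{Master Equations}
In the classical case, \eqref{eq:gap} follows from a Poincar\'e inequality, whether or not the dynamics is reversible. By Pinsker's inequality, \eqref{eq:main} then says that the stationary distribution is exponentially $\beta$-mixing along the chain. That is, the entire left part and the entire right part are nearly independent in total variation once they are well separated.

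\subsubsection{Limitations}
Our bound for the complete tensor train is quasi-polynomial, and we do not know whether it can be made polynomial. The proof shows existence and gives no algorithm. Its constants are very large. We also make no claim of exponential decay for the conditional mutual information, which can fail for rapidly relaxing Lindbladians \cite{NZH}.

\section{Proof of \eqref{eq:main} and the Rank Bounds}\label{sec:proof}

\begin{assumption}\label{ass}
Let $\eta,\gamma>0$ and $M\ge1$.
\begin{enumerate}
    \item\label{a:loc} (Locality). The generator has the form \eqref{eq:gen}.
    \item\label{a:erg} (Local Ergodicity). For each $k$ there is a state $\tau_k$ on bond $k$ such that $e^{\LL_k}-\eta\,\mc E_k$ is completely positive, where $\mc E_k\rho=\tau_k\otimes\tr_{\{k,k+1\}}\rho$.
    \item\label{a:gap} (Gap). There is a state $\sigma$ with $\LL\sigma=0$ that satisfies \eqref{eq:gap}.
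\end{enumerate}
\end{assumption}

Assumption \ref{ass} is in force from now on. The letters $C,c$ denote positive constants that depend only on $n,\eta,M,\gamma$ and may change from line to line.

\begin{remark}
Condition \eqref{a:erg} can be checked on two sites. The state $\tau_k$ may be pure, and $\eta$ may be arbitrarily small, so this is not a strong-noise condition. Condition \eqref{a:gap} is the only global assumption. For a non-normal generator it asks for more than a gap between eigenvalues, because $M$ enters the constants. We do not know whether an eigenvalue gap would suffice, or whether \eqref{a:erg} can be dropped.
\end{remark}

\begin{example}
Every master equation with bounded nearest-neighbor transition rates has the form \eqref{eq:gen} after rescaling time. Condition \eqref{a:erg} holds if, on each bond, one configuration can be reached from all others through transitions whose rates are bounded below. This covers driven lattice gases and reaction--diffusion chains with bounded occupation numbers in which particles can desorb or decay at every site.

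In the quantum case, take uniformly bounded two-site Lindbladians, with Hamiltonian parts allowed, and add two-site depolarizing noise at any fixed positive rate. Call the resulting terms $\mc K_k$. The Choi matrix of $\mc K_k$ is positive definite on the complement of the maximally entangled vector. Hence $\Phi_k=\id+\mc K_k/\lambda$ has a positive definite Choi matrix for large $\lambda$. After rescaling time, \eqref{a:loc} and \eqref{a:erg} hold. In both cases the gap has to be verified separately.
\end{example}

We use data processing, the chain rule and the bound $I(U:V|W)\le2|U|\log n$ without comment. We also use two other standard facts. The entropy of a mixture exceeds the average entropy by an amount between zero and the entropy of the weights. By the Alicki--Fannes inequality \cite{AF},
\begin{equation}\label{eq:AF}
    \big|I(U:V|W)_\rho-I(U:V|W)_{\rho'}\big|\le C\big(1+\norm{\rho-\rho'}_1\log\dim U\big),
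\end{equation}
where $\dim U$ is the dimension of the system $U$.

\subsection*{Clocks}
For $U\subset\Lambda$, let $\LL_U$ be the sum of the $\LL_k$ over the bonds contained in $U$. Let $U^w$ be the set of sites at distance at most $w$ from $U$. An interval has \emph{margin} $w$ if at least $w$ sites of $\Lambda$ lie on each side of it.

We use Harris' graphical construction \cite{Harris}. Each bond carries an independent Poisson clock of rate one, and the gate $\Phi_k$ is applied whenever clock $k$ rings. If $\TT$ is the resulting random circuit on $[0,t]$, then $e^{t\LL}=\E\,\TT$. The same holds for $\LL_U$ if the other clocks are switched off. A bond that does not ring is \emph{silent}.

Read the circuit backwards in time, starting with a set $U$. Whenever a gate meets the current set, mark the gate and add both of its sites. The final set is the \emph{cone} of $U$. Deleting unmarked gates does not change the output marginal on $U$. A gate is marked for $U\cup V$ exactly if it is marked for $U$ or for $V$.

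\begin{lemma}\label{lem:cone}
Let $U$ be a union of at most two intervals, and let $w\ge8t$ be an integer. Outside an event of probability at most $4e^{-w}$, the cone of $U$ on $[0,t]$ is contained in $U^w$.
\end{lemma}

Conditioning a few clocks has a bounded effect on all entropies.

\begin{lemma}\label{lem:cond}
Let $F$ be a union of at most two runs of consecutive bonds. Let $\TT$ be the circuit on $[0,s]$, and let $E$ be an event of positive probability determined by the clocks in $F$. For every state $\rho$ and every $U\subset\Lambda$,
\[
    \big|S(U)_{\E[\TT|E]\rho}-S(U)_{e^{s\LL}\rho}\big|\le C(|F|+e^s).
\]
\end{lemma}

For an interval $X$ of even length, divide $X$ into adjacent pairs, and let $\mc E_X$ be the product of the corresponding maps $\mc E_k$. We call $\mc R_X=\mc E_X\,e^{\LL_{X^c}}$ the \emph{reset} of $X$. Parts (a) and (b) of the next lemma show that the dynamics repairs a reset of $\sigma$ in a time proportional to $|X|$.

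\begin{lemma}\label{lem:heal}\leavevmode
\begin{enumerate}[label=(\alph*)]
    \item If a state $\mu$ satisfies $\mu\le\lambda\sigma$, then $\|e^{t\LL}\mu-\sigma\|_1\le M\sqrt\lambda\,e^{-\gamma t}$.
    \item We have $\mc R_X\sigma\le e^{C|X|}\sigma$.
    \item For every state $\rho$, we have $e^{t\LL}\rho\to\sigma$ as $t\to\infty$.
\end{enumerate}
\end{lemma}

\subsection*{Concentration of Information}
In the next two lemmas, $U$ and $V$ are disjoint, and each is a union of at most two intervals. For an operator $\rho\ge0$ on the chain, define
\[
    G_\rho(x)=\min_{\omega}\ \tr\big(\rho_{UV}-e^x\omega\big)_+,\qquad x\in\mathbb R,
\]
where $\omega=\omega_U\otimes\omega_V$ ranges over product states. Roughly, $G_\rho(x)$ is the probability that $U$ and $V$ share more than $x$ nats. The function $G_\rho$ is continuous and nonincreasing. It does not increase under channels on $U$, and $|G_\rho-G_{\rho'}|\le\norm{\rho-\rho'}_1$. Part (b) below is the smoothing construction of Datta and Renner \cite{DR}.

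\begin{lemma}\label{lem:tail}\leavevmode
\begin{enumerate}[label=(\alph*)]
    \item For every state $\rho$ and every $x\ge0$,
    \[
        \int_0^\infty G_\rho(z)\,dz\le I(U:V)_\rho\le x+4+3\sum_{i\ge1}G_\rho(x+i).
    \]
    \item Let $\rho$ be a state, let $D\subset\Lambda$, and suppose $\rho_D\le\alpha+\beta$ with $\alpha,\beta\ge0$. There is a contraction $g$ on $D$ such that
    \[
        g(\alpha+\beta)g^*=\alpha,\qquad \operatorname{Re}\tr(g\rho)\ge1-\tr\beta,\qquad \norm{g\rho g^*-\rho}_1\le3\sqrt{\tr\beta}.
    \]
    \item Let $\nu\ge0$ satisfy $\tr\nu\le1$ and $\nu_{UV}\le e^x\omega$ for a product state $\omega$. For every $D\subset\Lambda$ and every integer $w\ge8t$, the operator $\nu_t=e^{t\LL_D}\nu$ satisfies $G_{\nu_t}(x+Cw)\le8e^{-w}$.
\end{enumerate}
\end{lemma}

The gap forces $G_\sigma$ to fall from one to zero within a window of bounded width. This is a mixed-state counterpart of the bounded entanglement spread of gapped ground states \cite{Hastings,AHS}. At this stage we do not know where the window lies.

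\begin{lemma}\label{lem:conc}\leavevmode
\begin{enumerate}[label=(\alph*)]
    \item For $z\ge0$, we have $G_\sigma\big(I(U:V)+z\big)\le Ce^{-cz}$.
    \item If $\norm{\sigma_{UV}-\sigma_U\otimes\sigma_V}_1\le\eps\le1/2$, then $I(U:V)\le C\eps\log(1/\eps)$.
\end{enumerate}
\end{lemma}

\subsection*{A Sub-Volume Law}
The individual terms $\LL_k$ need not annihilate $\sigma$, so a sharp truncation of $\LL$ does not preserve $\sigma$. A gradual truncation nearly does. Small changes of clock speed were used by Mountford \cite{Mountford} and by Ram\'irez and Varadhan \cite{RV} to study limit points of one-dimensional particle systems. Here the speed varies in space. The proof hides two extra gates at a random position, much as in the convex split lemma \cite{ADJ}.

\begin{lemma}\label{lem:ramp}
Let $m\ge2$, and let $Z$ be an interval with margin $m+5$. Put $\chi_k=0$ for bonds in $Z$, and $\chi_k=\min\{1,(a-3)_+/m\}$ if $k$ is a boundary bond of $Z^a$, $a\ge0$. Let $\LL^\chi=\sum_k\chi_k\LL_k$. For every $P\subset Z$ and every $u\ge0$,
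\[
    \norm{\LL^\chi e^{u\LL_{P^c}}\sigma}_1\le C(u+\log m)\,m^{-1/4}.
\]
\end{lemma}

For intervals $A\subset Z$, put
\[
    J_Z(\rho)=I(A:Z^c\,|\,Z\setminus A)_\rho.
\]
This is the information about $A$ that lies outside $Z$ and is not screened by $Z\setminus A$. A light cone estimate would allow it to grow by $Cs$ in time $s$. The next lemma removes the factor $s$, provided that $Z$ is enlarged and the state looks stationary outside $A$.

\begin{lemma}\label{lem:step}
There is a constant $C_1$, depending only on $n,\eta,M,\gamma$, with the following property. For each integer $s\ge1$ there is an integer $\ell=\ell(s,n,\eta,M,\gamma)$ such that
\[
    J_Y(e^{s\LL}\mu)\le J_Z(\mu)+C_1,\qquad Y=Z^\ell,
\]
whenever $Z$ has margin $\ell$ and the marginals of both states $\mu$ and $e^{s\LL}\mu$ on $A^c$ are within $1/|Y|$ of $\sigma_{A^c}$ in trace norm.
\end{lemma}

We apply this to the repair of a reset interval $X$. The repair takes $O(|X|/s)$ steps of duration $s$, and each step restores at most $C_1$ nats of unscreened information. So there was little such information to begin with. A related use of dissipative dynamics, for the recovery of Gibbs states, appears in \cite{CR}. In the next two lemmas, $K$, $r_0$ and $C_\eps$ depend only on $\eps,n,\eta,M,\gamma$.

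\begin{lemma}\label{lem:screen}
For every $\eps>0$ there are integers $K$ and $r_0$ such that every interval $X$ of even length $r\ge r_0$ with margin $Kr$ satisfies
\[
    I(X:X^c)\le I(X:X^{Kr}\setminus X)+\eps r.
\]
\end{lemma}

The first term on the right involves only a bounded ratio of length scales. It can therefore be controlled by the saturation of entropy across scales, as in \cite{Hastings}.

\begin{lemma}\label{lem:subvol}
For every $\eps>0$ there is $C_\eps$ such that $I(X:X^c)\le\eps|X|+C_\eps$ for all intervals $X$.
\end{lemma}

\subsection*{Decoupling and Ranks}
Fix a cut $j$ and write
\[
    L=[1,j],\quad R=[j+1,d],\quad I_j=I(L:R),\quad L_w=[1,j-w],\quad R_w=[j+w+1,d].
\]
Discarding $O(I_j+1)$ sites at the cut removes almost all correlations.

\begin{lemma}\label{lem:dec}
If $y\ge1$ and $w\ge C_2(I_j+y)$ is an integer, then
\[
    \norm{\sigma_{L_wR_w}-\sigma_{L_w}\otimes\sigma_{R_w}}_1\le e^{-y}.
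\]
Here $C_2\ge1$ depends only on $n,\eta,M,\gamma$.
\end{lemma}

The last ingredient is a rank bound for the propagator.

\begin{lemma}\label{lem:prop}
Let $D\subset\Lambda$, let $\mc J$ be a set of cuts, and let $1\le t\le T$ be integers. There is a completely positive, trace-nonincreasing map $\TT'$ on $D$ such that $r_k(\TT')\le e^{CT}$ for all $k\in\mc J$, and $\|\TT'\rho-e^{t\LL_D}\rho\|_1\le|\mc J|e^{-T}$ for all states $\rho$.
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass} there are $C,c>0$, depending only on $n,\eta,M,\gamma$, such that the following hold for $0<\eps\le1/2$.
\begin{enumerate}[label=(\roman*)]
    \item $I([1,j]:[j+m+1,d])\le Ce^{-cm}$ for all $j$ and all $m\ge0$.
    \item For each $j$ there is a state $\rho$ with $\norm{\rho-\sigma}_1\le\eps$ and $r_j(\rho)\le\eps^{-C}$.
    \item There is a state $\rho$ with $\norm{\rho-\sigma}_1\le\eps$ and $\max_jr_j(\rho)\le\exp[C\log d\,\log(d/\eps)]$.
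\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $w=\lceil C_2(I_j+1)\rceil$. Lemmas \ref{lem:dec} and \ref{lem:conc}(b) give $I(L_w:R_w)\le C$. Put $X_-=L\setminus L_w$ and $X_+=R\setminus R_w$. By the chain rule, and by Lemma \ref{lem:subvol} with parameter $1/(4C_2)$,
\[
    I_j\le I(L_w:R_w)+I(X_-:X_-^c)+I(X_+:X_+^c)\le C+\frac{w}{2C_2}\le C+\frac{I_j}2.
\]
Since $I_j$ is finite, $I_j\le C$. Lemma \ref{lem:dec} now gives, for every cut and every $w$,
\begin{equation}\label{eq:beta}
    \norm{\sigma_{L_wR_w}-\sigma_{L_w}\otimes\sigma_{R_w}}_1\le Ce^{-cw}.
\end{equation}
Lemma \ref{lem:conc}(b) for large $w$, and $I_j\le C$ for the remaining $w$, yield $I(L_w:R_w)\le Ce^{-cw}$. To obtain (i), place the cut in the middle of the $m$ omitted sites and take $w=\lfloor m/2\rfloor$.

(ii) Let $y\ge1$. By \eqref{eq:beta}, there is an even integer $w$ with $y\le w\le Cy$ for which the left side of \eqref{eq:beta} is at most $e^{-y}$ at every cut. If $\min\{j,d-j\}\le w$, then $r_j(\sigma)\le n^{2w}\le e^{Cy}$.

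Otherwise let $X=[j-w+1,j+w]$. The reset $\mc R_X$ depends only on the marginal of its input on $L_wR_w$. By Lemma \ref{lem:heal}, there is an integer $T$ with $w\le T\le Cy$, independent of $j$, such that
\begin{equation}\label{eq:glue}
    \norm{e^{T\LL}\mc R_X(\sigma_L\otimes\sigma_R)-\sigma}_1\le2e^{-y}.
\end{equation}
Since $w$ is even, no pair in $X$ crosses the cut. Hence $\mc R_X(\sigma_L\otimes\sigma_R)$ is a product across $j$. Apply Lemma \ref{lem:prop} with $\mc J=\{j\}$. This gives a positive operator of rank at most $e^{Cy}$ at $j$, within $3e^{-y}$ of $\sigma$. Normalizing its trace at most doubles the error. Take $y=\log(6/\eps)$.

(iii) For $y\ge1$, keep $w$ and $T$ as in (ii), and put $b=16T$. We recursively approximate $\sigma_V$, for intervals $V$, by a positive operator $\nu_V$ of trace at most one. If $|V|\le8b$, take $\nu_V=\sigma_V$. Its ranks are at most $e^{Cy}$.

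If $|V|>8b$, let $j$ be a middle cut of $V$, so that $X\subset V$. Split $V^b$ at $j$ into intervals $V_1$ and $V_2$. Each has length at most $3|V|/4$. Take the marginal of \eqref{eq:glue} on $V$, and apply Lemma \ref{lem:cone} with width $8T$ to each of the two evolutions. This gives
\[
    \norm{\sigma_V-\Big(e^{T\LL_{V^b}}\,\mc E_X\,e^{\LL_{V^b\setminus X}}(\sigma_{V_1}\otimes\sigma_{V_2})\Big)_V}_1\le Ce^{-y}.
\]
Define $\nu_V$ by replacing $\sigma_{V_i}$ with $\nu_{V_i}$, and both propagators with their approximations from Lemma \ref{lem:prop} for all cuts. The error of $\nu_V$ is at most the sum of the errors of $\nu_{V_1}$ and $\nu_{V_2}$, plus $Cde^{-y}$. The largest rank grows by a factor of at most $e^{Cy}$, since $\mc E_X$ has ranks at most $n^4$ and partial traces do not increase ranks.

Starting from $V=\Lambda$, the recursion has depth at most $\log_{4/3}d$, and hence at most $2d^3$ nodes. So $\nu_\Lambda$ has error at most $Cd^4e^{-y}$ and ranks at most $e^{Cy\log d}$. Choose $y=\log(2Cd^4/\eps)$ and normalize.
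\end{proof}

\begin{thebibliography}{99}
\bibitem{Ali} M. Ali, \emph{Ranks of tensor networks for eigenspace projections and the curse of dimensionality}, arXiv:2012.12953.
\bibitem{AF} R. Alicki and M. Fannes, \emph{Continuity of quantum conditional information}, J. Phys. A 37 (2004).
\bibitem{ADJ} A. Anshu, V. K. Devabathini and R. Jain, \emph{Quantum communication using coherent rejection sampling}, Phys. Rev. Lett. 119 (2017).
\bibitem{AHS} A. Anshu, A. W. Harrow and M. Soleimanifar, \emph{Entanglement spread area law in gapped ground states}, Nature Physics 18 (2022).
\bibitem{AKLV} I. Arad, A. Kitaev, Z. Landau and U. Vazirani, \emph{An area law and sub-exponential algorithm for 1D systems}, arXiv:1301.1162.
\bibitem{BCLMP} F. G. S. L. Brand\~ao, T. S. Cubitt, A. Lucia, S. Michalakis and D. P\'erez-Garc\'ia, \emph{Area law for fixed points of rapidly mixing dissipative quantum systems}, arXiv:1505.02776.
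\bibitem{CR} C.-F. Chen and C. Rouz\'e, \emph{Quantum Gibbs states are locally Markovian}, arXiv:2504.02208.
\bibitem{DR} N. Datta and R. Renner, \emph{Smooth entropies and the quantum information spectrum}, IEEE Trans. Inform. Theory 55 (2009).
\bibitem{DEHP} B. Derrida, M. R. Evans, V. Hakim and V. Pasquier, \emph{Exact solution of a 1D asymmetric exclusion model using a matrix formulation}, J. Phys. A 26 (1993).
\bibitem{FGA} R. Firanko, M. Goldstein and I. Arad, \emph{Area law for steady states of detailed-balance local Lindbladians}, arXiv:2212.10061.
\bibitem{Frenkel} P. E. Frenkel, \emph{Integral formula for quantum relative entropy implies data processing inequality}, Quantum 7 (2023).
\bibitem{GMSU} P. Gel\ss, S. Matera, R. Schneider and A. Uschmajew, \emph{On low-rank tensor train approximability for linear nearest neighbor systems}, arXiv:2607.06453.
\bibitem{Haagerup} U. Haagerup, \emph{The Grothendieck inequality for bilinear forms on $C^*$-algebras}, Adv. Math. 56 (1985).
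\bibitem{Harris} T. E. Harris, \emph{Nearest-neighbor Markov interaction processes on multidimensional lattices}, Adv. Math. 9 (1972).
\bibitem{Hastings} M. B. Hastings, \emph{An area law for one-dimensional quantum systems}, J. Stat. Mech. (2007), P08024.
\bibitem{HT} C. Hirche and M. Tomamichel, \emph{Quantum R\'enyi and $f$-divergences from integral representations}, Comm. Math. Phys. 405 (2024).
\bibitem{KE} M. J. Kastoryano and J. Eisert, \emph{Rapid mixing implies exponential decay of correlations}, arXiv:1303.6304.
\bibitem{KU} D. Kressner and A. Uschmajew, \emph{On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems}, arXiv:1406.7026.
\bibitem{Mountford} T. S. Mountford, \emph{A coupling of infinite particle systems}, J. Math. Kyoto Univ. 35 (1995).
\bibitem{NZH} A.-R. Negari, Y. Zou and T. H. Hsieh, \emph{Instability of Markov chains under infinitesimal coherent dissipation}, arXiv:2610.18983.
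\bibitem{Pisier} G. Pisier, \emph{Grothendieck's theorem for noncommutative $C^*$-algebras, with an appendix on Grothendieck's constants}, J. Funct. Anal. 29 (1978).
\bibitem{RV} A. F. Ram\'irez and S. R. S. Varadhan, \emph{Relative entropy and mixing properties of interacting particle systems}, J. Math. Kyoto Univ. 36 (1996).
\bibitem{RSCA} P. Rosa-Ruiz, M. Scandi, \'A. Capel and \'A. M. Alhambra, \emph{Static features from mixing in short- and long-range Lindbladians: Markov property and correlations}, arXiv:2606.28054.
\bibitem{Wei} D. Wei, \emph{Diffusion and mixing in fluid flow via the resolvent estimate}, Sci. China Math. 64 (2021).
\end{thebibliography}

\appendix
\section{Proofs for Section \ref{sec:proof}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:cone}]
If the cone leaves $U^w$, then $w$ consecutive bonds, starting at one of the at most four boundary bonds of $U$, ring in a prescribed order. For a given starting bond, the expected number of such sequences of rings is $t^w/w!\le(et/w)^w\le e^{-w}$.
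\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cond}]
Call a bond open if it lies in $F$ or rings in $[0,s]$. Let $Q$ be the set of sites connected to $F$ by open bonds. Then $Q$ is independent of $E$. It is determined by at most four run lengths, each with mean at most $e^s$. Hence $\E|Q|$ and the Shannon entropy $H(Q)$ are both at most $C(|F|+e^s)$.

Given $Q$, the boundary bonds of $Q$ are silent and the clocks inside $Q^c$ are unconditioned. Whether or not we also condition on $E$, the output marginal on $Q^c$ is therefore $\rho^Q=e^{s\LL_{Q^c}}\rho_{Q^c}$. Removing $Q$ from $U$ changes an entropy by at most $|Q|\log n$. So both entropies in the statement lie within $\E|Q|\log n+H(Q)$ of $\E\,S(U\setminus Q)_{\rho^Q}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:heal}]
(a) Let $\norm O\le1$ and $O'=e^{t\LL^*}O-\sigma(O)$. Then
\[
    |\mu(O')|^2\le\mu(O'^*O')\le\lambda\,\sigma(O'^*O')\le\lambda M^2e^{-2\gamma t}.
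\]

(b) Restrict the circuit on $[0,1]$ to the event that the at most $|X|/2+1$ bonds bordering the pairs of $X$ are silent. On this event, each pair and the set $X^c$ evolve separately. By local ergodicity,
\begin{equation}\label{eq:doeblin}
    e^{\LL}-e^{-|X|/2-1}\eta^{|X|/2}\,\mc R_X\quad\text{is completely positive.}
\end{equation}
Apply this map to $\sigma$.

(c) For even $d$, use \eqref{eq:doeblin} with $X=\Lambda$. For odd $d$, use it with $X=[1,d-1]$ and then with $X=[2,d]$. In either case $e^{2\LL}$ dominates a positive multiple of a channel with constant output. It is thus a strict contraction on differences of states.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
(a) We use Frenkel's formula for the relative entropy \cite{Frenkel}, in the form given in \cite{HT}: for states $\rho,\omega$,
\begin{equation}\label{eq:frenkel}
    D(\rho\|\omega)=\int_0^\infty\tr(\rho-e^z\omega)_+\,dz+\int_0^\infty e^{-z}\tr(\omega-e^z\rho)_+\,dz.
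\end{equation}
The second integral lies in $[0,1]$. Since $I(U:V)_\rho$ is the minimum of $D(\rho_{UV}\|\omega)$ over product states, the lower bound follows.

For the upper bound, let $\omega^i$ attain $G_\rho(x+i)$, and put
\[
    \omega=\Big(\sum_{i\ge1}2^{-i}\omega^i_U\Big)\otimes\Big(\sum_{i\ge1}2^{-i}\omega^i_V\Big).
\]
Then $\omega\ge e^{-2i}\omega^i$, so
\begin{equation}\label{eq:single}
    \tr(\rho_{UV}-e^{x+3i}\omega)_+\le G_\rho(x+i)\qquad(i\ge1).
\end{equation}
Insert this in \eqref{eq:frenkel}, and bound the first integrand by one on $[0,x+3]$.

(b) Put $g=\alpha^{1/2}(\alpha+\beta)^{-1/2}$, with the inverse taken on the support. Then $g^*g\le1$ and $g(\alpha+\beta)g^*=\alpha$. Since $1-\operatorname{Re}g\ge0$,
\[
    1-\operatorname{Re}\tr(g\rho)\le\tr\big[(1-\operatorname{Re}g)(\alpha+\beta)\big]=\tr(\alpha+\beta)-\tr\big[\alpha^{1/2}(\alpha+\beta)^{1/2}\big]\le\tr\beta.
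\]
The last step uses $(\alpha+\beta)^{1/2}\ge\alpha^{1/2}$. Finally,
$\norm{g\rho g^*-\rho}_1\le2\|(1-g)\rho^{1/2}\|_2\le2\sqrt{2\tr\beta}$.

(c) Let $U_-$ consist of the sites of $U$ at distance more than $w$ from $U^c$, and define $V_-$ likewise. Let $E$ be the event that the cone of $U_-$ lies in $U$ and the cone of $V_-$ lies in $V$. Put $\nu'=\E[1_E\TT]\nu$. By Lemma \ref{lem:cone}, $\nu_t-\nu'$ is positive with trace at most $8e^{-w}$.

On $E$ we may delete all gates that lie neither in $U$ nor in $V$. Dropping the indicator afterwards gives
\[
    \nu'_{U_-V_-}\le\Big(\big(e^{t\LL_{D\cap U}}\otimes e^{t\LL_{D\cap V}}\big)\nu_{UV}\Big)_{U_-V_-}\le e^x\omega'
\]
for a product state $\omega'$. The set $F=(U\cup V)\setminus(U_-\cup V_-)$ has at most $8w$ sites. Averaging over the $n^{2|F|}$ Weyl unitaries on $F$ shows that $\nu'_{UV}\le n^{2|F|}\,\pi_F\otimes\nu'_{U_-V_-}$, where $\pi_F$ is maximally mixed. The state $\pi_F\otimes\omega'$ is a product between $U$ and $V$, which proves the claim.
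\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Write $G=G_\sigma$. We first show that there is a constant $C_0$ such that, for all $x\in\mathbb R$ and $y\ge1$,
\begin{equation}\label{eq:boost}
    G(x)\le1-e^{-y}\quad\Longrightarrow\quad G(x+C_0y)\le e^{-y}.
\end{equation}
Put $\delta=e^{-y}$, and let $\omega$ attain $G(x)$. Apply Lemma \ref{lem:tail}(b) with $\alpha=e^x\omega$ and $\beta=(\sigma_{UV}-\alpha)_+$. Then $\nu=g\sigma g^*$ satisfies $\nu_{UV}\le e^x\omega$, and $|\tr(g\sigma)|\ge\delta$.

Let $0\le O\le1$ act on $UV$, and put $O_t=e^{t\LL^*}O\ge0$ and $\nu_t=e^{t\LL}\nu$. The gap \eqref{eq:gap} and the Cauchy--Schwarz inequality give
\[
    \delta\,\sigma(O)-Me^{-\gamma t}\le\big|\tr(\sigma^{1/2}O_t\,g\sigma^{1/2})\big|\le\sqrt{\sigma(O)\,\nu_t(O)}\le\frac\delta2\sigma(O)+\frac1{2\delta}\nu_t(O).
\]
Hence $\sigma(O)\le\delta^{-2}\nu_t(O)+2M\delta^{-1}e^{-\gamma t}$. For integer $t$, Lemma \ref{lem:tail}(c) provides a product state $\omega'$, independent of $O$, with $\nu_t(O)\le e^{x+Ct}\omega'(O)+8e^{-8t}$. Maximizing over $O$ yields
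\[
    G(x+Ct+2y)\le8e^{2y-8t}+2Me^{y-\gamma t}.
\]
Taking $t=\lceil Cy\rceil$ with $C$ large proves \eqref{eq:boost}.

(a) We have $G(x)\ge1-e^x$, and $G(x)=0$ for large $x$. So there is $x_0$ with $G(x_0)=1/2$. By \eqref{eq:boost}, $G(x_0+C_0y)\le e^{-y}$ for $y\ge1$. Also $G(x_0-C_0y)>1-e^{-y}$, since otherwise \eqref{eq:boost} would give $G(x_0)\le e^{-y}<1/2$. The latter bound and Lemma \ref{lem:tail}(a) imply $I(U:V)\ge x_0-C$. The former bound now gives (a).

(b) Here $G(0)\le1/2$, so \eqref{eq:boost} gives $G(z)\le Ce^{-cz}$. By \eqref{eq:single}, one product state $\omega'$ satisfies $\tr(\sigma_{UV}-e^z\omega')_+\le Ce^{-cz}$ for all $z$. Put
\[
    \omega=\big((1-\eps)\sigma_U+\eps\omega'_U\big)\otimes\big((1-\eps)\sigma_V+\eps\omega'_V\big).
\]
Then $\norm{\sigma_{UV}-\omega}_1\le5\eps$ and $\omega\ge\eps^2\omega'$. By \eqref{eq:frenkel},
\[
    I(U:V)\le5\eps+\int_0^\infty\min\{5\eps,\,C\eps^{-2c}e^{-cz}\}\,dz\le C\eps\log(1/\eps).\qedhere
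\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ramp}]
Put $D=P^c$. Since $\chi$ vanishes near $Z$,
\[
    \Theta:=[\LL^\chi,\LL_D]=[\LL^\chi,\LL]=\sum_k(\chi_k-\chi_{k+1})[\Phi_k,\Phi_{k+1}].
\]
Thus $\Theta$ is a signed sum of four averages $m^{-1}\sum_k\Psi_k$, two with each sign. In each average, $k$ runs over $m$ consecutive values, and $\Psi_k$ is $\Phi_k\Phi_{k+1}$ or $\Phi_{k+1}\Phi_k$. For these $k$, the bonds $k-1,\ldots,k+2$ all lie in $D$.

Fix one average. Let $0<\delta\le1$, and let $\TT$ be the circuit of $\LL_D$ on $[0,\delta]$. Let $\xi_k$ be the indicator that bonds $k-1$ and $k+2$ are silent, and that bonds $k$ and $k+1$ ring once each, in the order prescribed by $\Psi_k$. Its mean is $p=e^{-4\delta}\delta^2/2$. When $\xi_k=1$, these two gates commute with all other gates. Hence
\[
    p^{-1}\E[\xi_k\TT]=\E\big[\TT\,\big|\,\text{bonds }k-1,\ldots,k+2\text{ are silent}\big]\,\Psi_k.
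\]
The conditioning event on the right has probability at least $1-4\delta$. So, for every state $\rho$,
\begin{equation}\label{eq:insert}
    \norm{e^{\delta\LL_D}\Psi_k\rho-p^{-1}\E[\xi_k\TT]\rho}_1\le8\delta.
\end{equation}
The variables $\xi_k$ and $\xi_l$ are independent for $|k-l|\ge4$. Therefore $(mp)^{-1}\sum_k\xi_k$ has mean one and variance at most $7/(mp)$, and
\[
    \Big\|e^{\delta\LL_D}\Big(\frac1m\sum_k\Psi_k-\id\Big)\rho\Big\|_1\le8\delta+\sqrt{7/(mp)}.
\]
Take $\delta=m^{-1/4}$. The four identity terms cancel in $\Theta$, so for all states $\rho$,
\begin{equation}\label{eq:theta}
    \norm{e^{v\LL_D}\Theta\rho}_1\le
    \begin{cases}4,&v\ge0,\\ Cm^{-1/4},&v\ge m^{-1/4}.\end{cases}
\end{equation}
This includes the case $D=\Lambda$.

For $\rho=\sigma$ and $D=\Lambda$ we also have decay in $v$. Indeed, the state $p^{-1}\E[\xi_k\TT]\sigma$ is at most $p^{-1}\sigma$. For $v\ge1$, use \eqref{eq:insert} with $\delta=e^{-\gamma v/2}$, followed by Lemma \ref{lem:heal}(a). This gives $\|e^{v\LL}\Psi_k\sigma-\sigma\|_1\le Ce^{-\gamma v/2}$, and hence $\|e^{v\LL}\Theta\sigma\|_1\le Ce^{-\gamma v/2}$.

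The function $v\mapsto e^{v\LL}\LL^\chi\sigma$ has derivative $-e^{v\LL}\Theta\sigma$. It tends to zero by Lemma \ref{lem:heal}(c), because $\LL^\chi\sigma$ is traceless. Combining the decay in $v$ with \eqref{eq:theta}, we obtain
\[
    \norm{\LL^\chi\sigma}_1\le\int_0^\infty\norm{e^{v\LL}\Theta\sigma}_1dv\le Cm^{-1/4}\log m.
\]
The lemma now follows from \eqref{eq:theta} and the identity
\[
    \LL^\chi e^{u\LL_D}\sigma=e^{u\LL_D}\LL^\chi\sigma+\int_0^ue^{v\LL_D}\,\Theta\,e^{(u-v)\LL_D}\sigma\,dv.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
We choose integers $a$ and then $m$, depending on $s$, and set $\ell=a+m+5$. Write $W=Y\setminus A$ and $B=Y^c$. No constant $C$ in this proof depends on $s$.

\emph{Step 1: factoring the evolution.} Let $\TT$ be the circuit on $[0,s]$. Let $E$ be the event that, on each side, at least one of the boundary bonds of $Z^0,\ldots,Z^a$ is silent. Its complement has probability $\theta\le2(1-e^{-s})^a$. Apply Lemma \ref{lem:cond} to $E$ and to its complement, and write $e^{s\LL}$ as the mixture of the two conditioned channels. For every $U$ this gives
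\begin{equation}\label{eq:condE}
    \big|S(U)_{e^{s\LL}\mu}-S(U)_{\E[\TT|E]\mu}\big|\le\log2+C\theta(a+e^s)\le1,
\end{equation}
once $a$ is large enough.

On $E$, let $P$ be the smallest interval containing $Z$ whose two boundary bonds are silent. Then $Z\subset P\subset Z^a$. Given $P$, the clocks inside $P^c$ are unconditioned and independent of the others. Hence
\[
    \E[\TT|E]=\sum_Pq_P\,\mc A_P\otimes\mc B_P,\qquad \mc B_P=e^{s\LL_{P^c}},
\]
where $(q_P)$ is a probability vector and $\mc A_P$ is a channel on $P$. For a state $\rho$, define
\[
    \hat\rho=\sum_Pq_P\,|P\rangle\langle P|\otimes\mc B_P\rho.
\]
The first factor is a classical register $\PP$ with at most $(a+1)^2$ values.

\emph{Step 2: evolving only the outside creates little information.} We claim that, for large $m$,
\begin{equation}\label{eq:lag}
    I(\PP W:B)_{\hat\sigma}\le I(W:B)+C.
\end{equation}
Take $\chi$ from Lemma \ref{lem:ramp} for the interval $Z^a$, and put $\mc C_P=\exp[s(\LL_{P^c}-\LL^\chi)]$. Since $\chi_k=1$ on all bonds not contained in $Y$, this is a channel on $Y\setminus P\subset W$. By Duhamel's formula and Lemma \ref{lem:ramp}, we can choose $m$ so that, for every $P$,
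\begin{equation}\label{eq:duhamel}
    \norm{\mc B_P\sigma-\mc C_P\sigma}_1\le\int_0^s\norm{\LL^\chi e^{u\LL_{P^c}}\sigma}_1du\le\frac1{s+a}.
\end{equation}

Consider the functions $G$ for the pair $(W,B)$, and put $x=I(W:B)$. We have two bounds on $G_{\mc B_P\sigma}$. First, $\mc C_P$ acts on $W$ only, so \eqref{eq:duhamel} and Lemma \ref{lem:conc}(a) give
\[
    G_{\mc B_P\sigma}(x+z)\le Ce^{-cz}+1/s\qquad(z\ge0).
\]
Second, by Lemmas \ref{lem:conc}(a) and \ref{lem:tail}(b), $\sigma$ is within $Ce^{-cz}$ of an operator $\nu\ge0$ with $\tr\nu\le1$ and $\nu_{WB}\le e^{x+z/2}\omega$, where $\omega$ is a product state. Apply Lemma \ref{lem:tail}(c) to $\nu$ with $t=s$ and $w=\lfloor cz\rfloor$. This gives
\[
    G_{\mc B_P\sigma}(x+z)\le Ce^{-cz}\qquad(z\ge Cs).
\]
In the sum of Lemma \ref{lem:tail}(a), use the first bound for $i<Cs$ and the second for the other terms. The errors $1/s$ add up to at most $C$. Thus $I(W:B)_{\mc B_P\sigma}\le x+C$ for every $P$.

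By \eqref{eq:duhamel}, $\hat\sigma_{\PP B}$ is within $1/(s+a)$ of a product state. So \eqref{eq:AF} gives $I(\PP:B)_{\hat\sigma}\le C$. The claim \eqref{eq:lag} follows from
\[
    I(\PP W:B)_{\hat\sigma}=I(\PP:B)_{\hat\sigma}+\sum_Pq_P\,I(W:B)_{\mc B_P\sigma}.
\]

\emph{Step 3: the information balance.} The state $\E[\TT|E]\mu$ arises from $\hat\mu$ by a channel on $\PP Y$. With \eqref{eq:condE}, this gives
\begin{equation}\label{eq:balance}
    I(Y:B)_{e^{s\LL}\mu}\le I(A:B|\PP W)_{\hat\mu}+I(\PP W:B)_{\hat\mu}+3.
\end{equation}
The state $\hat\mu$ arises from $\mu$ by a channel from $Z^c$ to $\PP Z^c$. Therefore
\[
    I(A:B|\PP W)_{\hat\mu}\le I(A:\PP Z^c\,|\,Z\setminus A)_{\hat\mu}\le J_Z(\mu).
\]
The marginal of $\hat\mu$ on $\PP WB$ depends only on $\mu_{A^c}$, and $\log\dim(\PP W)\le C|Y|$. The hypothesis on the marginals, together with \eqref{eq:AF} and \eqref{eq:lag}, gives
\[
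    I(\PP W:B)_{\hat\mu}\le I(\PP W:B)_{\hat\sigma}+C\le I(W:B)+C\le I(W:B)_{e^{s\LL}\mu}+C.
\]
Insert these two bounds in \eqref{eq:balance}, and use $J_Y=I(Y:B)-I(W:B)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:screen}]
Fix an integer $s\ge1$, take $\ell$ from Lemma \ref{lem:step}, and let $r\ge s$. Again, no constant $C$ depends on $s$. Put $\mu_t=e^{t\LL}\mc R_X\sigma$. By Lemma \ref{lem:heal}, there is an integer constant $C_3\ge1$ such that $\norm{\mu_t-\sigma}_1\le e^{-r}$ for $t\ge C_3r$. Set
\[
    N=\lceil C_3r/s\rceil,\qquad T=Ns,\qquad A=X^{16T},\qquad Z_i=A^{iN\ell}\quad(0\le i\le s).
\]
Then $r\le T\le(C_3+1)r$ and $|A|\le Cr$. Moreover $Z_s\subset X^{Kr}$ for $K=(16+\ell)(C_3+1)$.

By Lemma \ref{lem:cone}, the states $\mc R_X\sigma$ and $e^{\LL}\sigma=\sigma$ agree outside $X^{8T}$ up to $Ce^{-8T}$. A second application shows that, for all $t\le T$, the states $\mu_t$ and $\sigma$ agree on $A^c$ up to $Ce^{-8T}$. This is at most $1/|Z_s|$ once $r$ exceeds some $r_0(s)$. We may therefore apply Lemma \ref{lem:step} $N$ times in succession, and obtain
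\[
    J_{Z_{i+1}}(\mu_T)\le J_{Z_i}(\mu_0)+C_1N\qquad(0\le i<s).
\]

By \eqref{eq:AF}, the left side is at least $J_{Z_{i+1}}(\sigma)-C$. On the right side, $\mu_0$ is a product between $X$ and $X^c$. Its marginal on $X^c$ is that of $\sigma$ after one unit of time, conditioned on the two boundary bonds of $X$ being silent. With $A'=A\setminus X$, Lemma \ref{lem:cond} thus gives $J_{Z_i}(\mu_0)\le I(A':Z_i^c|Z_i\setminus A)+C$. Hence, in the state $\sigma$,
\[
    I(A:Z_{i+1}^c\,|\,Z_{i+1}\setminus A)\le I(A':Z_i^c\,|\,Z_i\setminus A)+Cr/s.
\]
Subtract $I(A':Z_{i+1}^c|Z_{i+1}\setminus A)$ from both sides. By the chain rule,
\[
    I(X:Z_{i+1}^c\,|\,Z_{i+1}\setminus X)\le I(A':Z_{i+1}\setminus Z_i\,|\,Z_i\setminus A)+Cr/s.
\]
The first terms on the right sum over $i$ to $I(A':Z_s\setminus A)\le Cr$. So one of them is at most $Cr/s$. For this $i$,
\[
    I(X:X^c)\le I(X:Z_{i+1}\setminus X)+Cr/s\le I(X:X^{Kr}\setminus X)+Cr/s.
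\]
Choose $s\ge C/\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:subvol}]
The quantity $f(X)=I(X:X^c)$ is subadditive. Indeed, for disjoint $X_1,X_2$ with union $X$,
\[
    f(X)=I(X_1:X^c)+I(X_2:X^c|X_1)\le f(X_1)+f(X_2).
\]
Take $K$ and $r_0$ from Lemma \ref{lem:screen}, with $r_0$ even. Choose integers $q\ge\max\{2,2K/\eps\}$ and $p\ge q/\eps$. Let $V$ be an interval of length $r_0q^p$.

For $0\le i\le p$, divide $V$ into blocks of length $r_0q^i$, and let $h_i$ be the sum of their entropies. Then $|V|\log n\ge h_0\ge\cdots\ge h_p\ge0$. So there is $i<p$ with $h_i-h_{i+1}\le|V|\log n/p$.

Each block $X$ of level $i$ is one of the $q$ blocks that make up a block $Y$ of level $i+1$. By subadditivity of entropy,
\[
    I(X:Y\setminus X)\le\sum_{X'\subset Y}S(X')-S(Y),
\]
where $X'$ runs over the blocks of level $i$. Summing over all $X$ in $V$ gives at most $q(h_i-h_{i+1})\le\eps|V|\log n$.

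If $X$ is not among the first $K$ or the last $K$ blocks of $Y$, Lemma \ref{lem:screen} gives $f(X)\le I(X:Y\setminus X)+\eps|X|$. The remaining blocks cover a fraction at most $\eps$ of $V$, and for them we use $f(X)\le2|X|\log n$. Hence $f(V)\le C\eps|V|$.

An arbitrary interval is a disjoint union of such intervals $V$ and a remainder of fewer than $r_0q^p$ sites. Subadditivity of $f$ and a rescaling of $\eps$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
We may assume that $L_w$ and $R_w$ are nonempty. By Lemmas \ref{lem:conc}(a) and \ref{lem:tail}(b), there are a contraction $g$ and a product state with
\[
    g\sigma g^*\le e^{I_j+Cy}\,\omega_L\otimes\omega_R,\qquad \norm{g\sigma g^*-\sigma}_1\le3e^{-y}.
\]
Apply Lemma \ref{lem:tail}(b) once more, to $\sigma$ with $D=L$, $\alpha=\sigma_L$ and $\beta=e^{-2y}\omega_L$. This gives a contraction $h$ on $L$ with $h\omega_Lh^*\le e^{2y}\sigma_L$. The operator $\rho=hg\sigma g^*h^*$ then satisfies
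\begin{equation}\label{eq:warm}
    \rho\le\lambda\,\sigma_L\otimes\omega_R,\qquad \lambda=e^{I_j+Cy},\qquad \norm{\rho-\sigma}_1\le6e^{-y}.
\end{equation}

Put $t=w/8$. Let $\mc N$ be the channel $e^{t\LL_L}$ followed by restriction to $L_w$, and let $\mc N'$ be $e^{t\LL_R}$ followed by restriction to $R_w$. For an operator $O$ on $L_w$, put $u(O)=\mc N^*O-\sigma(O)$. By Lemma \ref{lem:cone} and \eqref{eq:gap},
\[
    \|u(O)\sigma_L^{1/2}\|_2\le\kappa\norm O,\qquad \kappa=Me^{-\gamma t}+Ce^{-w}.
\]
We need a version of this bound for observables that also act on $R$. The noncommutative little Grothendieck inequality \cite{Pisier,Haagerup} states that a linear map $v$ of norm at most $\kappa$ from a $C^*$-algebra to a Hilbert space satisfies
\begin{equation}\label{eq:GT}
    \sum_i\norm{v(O_i)}^2\le\kappa^2\Big(\Big\|\sum_iO_i^*O_i\Big\|+\Big\|\sum_iO_iO_i^*\Big\|\Big).
\end{equation}

Diagonalize $\omega_R=\sum_a\omega_a|a\rangle\langle a|$ with $\omega_1\ge\omega_2\ge\cdots$. Let $O=\sum_{a,b}O_{ab}\otimes|a\rangle\langle b|$ be Hermitian on $L_wR$ with $\norm O\le1$. Then $(u\otimes\id)O=F+F^*$, where
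\[
    F=\sum_{a<b}u(O_{ab})\otimes|a\rangle\langle b|+\frac12\sum_au(O_{aa})\otimes|a\rangle\langle a|.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:warm},
\[
    |\tr\rho F|^2\le\tr\rho F^*F\le\lambda\sum_{a\le b}\omega_b\,\|u(O_{ab})\sigma_L^{1/2}\|_2^2.
\]
We have $\sum_aO_{ab}^*O_{ab}\le1$ and $\sum_bO_{ab}O_{ab}^*\le1$. Also $\omega_b\le\omega_a$ for $a\le b$. Hence both norms on the right of \eqref{eq:GT} are at most one for the family $(\sqrt{\omega_b}\,O_{ab})_{a\le b}$. It follows that $|\tr\rho F|^2\le2\lambda\kappa^2$.

Maximizing over $O$, and then replacing $\rho$ by $\sigma$, we obtain
\[
    \norm{(\mc N\otimes\id)\sigma-\sigma_{L_w}\otimes\sigma_R}_1\le3\sqrt\lambda\,\kappa+12e^{-y}.
\]
Now apply $\mc N'$. By Lemma \ref{lem:cone} and stationarity, $(\mc N\otimes\mc N')\sigma$ is within $Ce^{-w}$ of $\sigma_{L_wR_w}$, and $\mc N'\sigma_R$ is within $Ce^{-w}$ of $\sigma_{R_w}$. For $w\ge C(I_j+y)$ the total error is at most $Ce^{-y}$. Replacing $y$ by $y+\log C$ gives the statement.
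\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prop}]
Let $\TT$ be the circuit of $\LL_D$ on $[0,t]$, and divide $[0,t]$ into unit slots. Let $w_{k,i}$ be the number of bonds in the maximal run of ringing bonds through $k$ in slot $i$, with $w_{k,i}=0$ if $k$ is silent there. For fixed $k$ these variables are independent, and $\Pr(w_{k,i}\ge w)\le w(1-e^{-1})^w$ for $w\ge1$. By an exponential moment bound, there is a constant $C_4$ such that the event $E_k=\{\sum_iw_{k,i}\le C_4T\}$ fails with probability at most $e^{-T}$. Put
\[
    E=\bigcap_{k\in\mc J}E_k,\qquad \TT'=\E[1_E\TT].
\]
This map is completely positive and trace-nonincreasing, and it satisfies the error bound.

Fix $k\in\mc J$, and condition on the list of the $t$ runs through $k$. At most $e^{CT}$ lists are compatible with $E_k$. Given the list, the clocks to the left of the runs, inside each run, and to the right of the runs are independent. The bonds bordering a run are silent. So the circuit in each slot is a tensor product of a left part, a run part and a right part.

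For $k'<k$, the event $E_{k'}$ depends only on the list and the left clocks, and similarly for $k'>k$. We may therefore replace each run part by its conditional expectation. This is a fixed map, and it is a sum of at most $n^{4w_{k,i}}$ products across the cut $k$. After choosing one product in each slot, the remaining expectation factors into a left map and a right map. Thus each list contributes rank at most $n^{4C_4T}$, and $r_k(\TT')\le e^{CT}$.
\end{proof}

\end{document}
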